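\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm}

\newcommand{\A}{{\mathcal A}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\rk}{{\rm rk}_\tau}
\newcommand{\tO}{\widetilde O}
\newcommand{\oW}{\overline W}
\newcommand{\ob}{\overline b}
\newcommand{\ov}{\overline v}
\newcommand{\ol}{\overline\lambda}

\begin{document}

\title{Support matrix machine: two-sided sieving and high accuracy in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The support matrix machine (SMM) classifies $p\times q$ matrices by minimizing the hinge loss on $n$ samples plus a spectral elastic net penalty. We develop an adaptive sieving method that reduces the number of samples and the dimension of each sample simultaneously. It reaches accuracy $\varepsilon$ in $O(r^2)$ rounds, up to a logarithmic factor, where $r$ is the largest number of singular values that a weighted sum of the samples can have above half the shrinkage threshold. The analysis needs no strict complementarity, nondegeneracy or error bound. The total cost is $\tO(r^4(n+r(p+q))(p+q)^2)$ operations, with polylogarithmic dependence on $1/\varepsilon$ and on the magnitude of the data. This is nearly linear in the input size when $p\asymp q$, $n\ge p+q$ and $r$ is small. Only the samples on the decision boundaries are eventually accessed. For Gaussian classes whose mean has rank $r_0$, a path strategy achieves $r=O(r_0\log n)$ for every sample size, down to the noise level of the regularization parameter.
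\end{abstract}

\section{Introduction}\label{intro}

Images and multichannel signals are naturally matrices, and a linear classifier for them can often be chosen to have low rank. Given samples $X_i\in\R^{p\times q}$ with labels $y_i\in\{-1,+1\}$, $i=1,\ldots,n$, the support matrix machine (SMM) of Luo, Xie, Zhang and Li \cite{luo} finds such a classifier by solving
\begin{equation}\label{SMM}
\min_{W,b}\ F(W,b):=\frac12\|W\|_\F^2+\tau\|W\|_*+C\sum_{i=1}^n\max\{1-y_i(\langle W,X_i\rangle+b),0\},
\end{equation}
where $C,\tau>0$. Wu, Li and Sun \cite{wu} observed that the solution usually has low rank, and that very few samples are active support matrices, that is, have a multiplier strictly between $0$ and $C$. They asked for algorithms whose cost is governed by these two quantities. Their augmented Lagrangian method (ALM) exploits both within each Newton system, and it converges superlinearly under strict complementarity. Their adaptive sieving (AS) strategy, which extends \cite{yuan}, discards samples and stops within $n$ rounds. They left open how to reduce the samples and the dimension of the feature matrices at the same time.

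Existing guarantees for problems like (\ref{SMM}) are of three kinds. First, methods with cheap iterations have bounds polynomial in $1/\varepsilon$ \cite{cox,garberkaplan}.

Second, faster rates are known under regularity assumptions, with constants that depend on those assumptions. The spectral bundle method converges linearly under strict complementarity \cite{ding}. A recent Frank--Wolfe method avoids that condition, but uses smoothness and quadratic growth \cite{garber}. Reweighted least squares for nuclear norm minimization has been analyzed under a null space property \cite{kummerle}, and subspace methods converge superlinearly near regular minimizers of a simple eigenvalue \cite{kangal}. Subspace reduction has also been developed for smooth losses \cite{hsieh} and for the SMM \cite{feng}.

Third, cutting plane methods \cite{lsw,jlsw} and interior point methods \cite{huang} depend on $\log(1/\varepsilon)$ unconditionally, but their bounds gain nothing from low rank. For $p=q\le n\le p^2$, cutting planes applied to the dual of (\ref{SMM}) take $\tO(n^2p^2)$ operations on an input of size $np^2$. Even for linear programs with $p^2$ variables, the bound of \cite{brand} is $\tO(np^2+p^5)$.

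The purpose of this paper is to obtain an unconditional logarithmic dependence on the accuracy at a cost governed by rank. The relevant parameter is
\begin{equation}\label{rcold}
r=\max_{\|h\|_\infty\le C}\ \Big|\Big\{j\ \Big|\ \sigma_j\Big(\sum_{i=1}^n h_iX_i\Big)>\tau/2\Big\}\Big|,
\end{equation}
or a smaller, local version of it when a warm start is available. It bounds the rank of the solution from above. To our knowledge, no nearly linear time bound with logarithmic dependence on $1/\varepsilon$ was previously known for (\ref{SMM}), even for $r=1$.

Our contributions are as follows.
\begin{itemize}
\item[1)] We give a two-sided AS method in which each retained sample is described by at most $2r(p+q)$ numbers. Apart from $\tO(r)$ exceptional rounds, each round multiplies a certified bound on the optimality gap by at most $1-1/(64(r+1)^2)$. This holds for arbitrary data, and the method need not know $r$ (Theorem~\ref{Thm:linear}). With accurate subproblem solutions the convergence is also superlinear (Theorem~\ref{Thm:super}).
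\item[2)] The method runs in $\tO(r^4(n+r(p+q))(p+q)^2)$ operations, including the solution of all subproblems. After an explicit number of rounds it accesses only the samples on the decision boundaries (Theorem~\ref{Thm:time}).
\item[3)] For two Gaussian classes whose mean has rank $r_0$, following the solution path in $C$ keeps the local parameter $r$ at $O(r_0\log n)$. This holds for every $n$ and down to $\tau/C\asymp\sqrt{n(p+q)}$, the level used for statistically optimal estimation (Theorem~\ref{Thm:gauss}).
\end{itemize}

Two facts drive the analysis. Projecting all samples onto a tangent space gives a model that can be compared with the true dual objective in both directions, with no additive error (Proposition~\ref{Prop:model}). The part discarded by the projection can be controlled by rank alone, through a quantitative form of Flanders' lemma \cite{flanders} on spaces of matrices of bounded rank (Proposition~\ref{Prop:flanders}).

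Several ingredients are borrowed. Damping the step towards the solution of a reduced problem resembles the working set method of \cite{blitz}. Our sample test is a gap safe rule \cite{ndiaye}, adapted to the intercept. The potential in Proposition~\ref{Prop:flanders} follows the maximal volume principle \cite{goreinov}. The use of a path to keep iterates simple follows \cite{xiao}, and the use of a statistical estimate to localize a piecewise linear problem goes back to \cite{portnoy}.

Section~\ref{Sec:structure} establishes the structural properties. Section~\ref{Sec:method} presents the method and its convergence, and Section~\ref{Sec:impl} bounds its cost. Section~\ref{Sec:path} treats the solution path on Gaussian data. The longer proofs are in the appendices.

\vspace{3mm}
{\bf\noindent Notation.} We write $[n]=\{1,\ldots,n\}$, and $e$ is a vector of ones. The singular values of $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, padded with zeros. Its spectral, Frobenius and nuclear norms are $\|Z\|_2$, $\|Z\|_\F$ and $\|Z\|_*$. We put
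\[
\mathbb B:=\{Z\mid\|Z\|_2\le\tau\},\quad \rk(Z):=|\{j\mid\sigma_j(Z)>\tau/2\}|,\quad R:=\max_i\|X_i\|_\F .
\]
The orthogonal projector onto a subspace $\U$ is $P_\U$. The symbol $\tO$ hides factors polynomial in $\log(n+p+q+C+R+\tau+1/\tau+1/\varepsilon)$. We count arithmetic operations on real numbers and charge $O(pq\min\{p,q\})$ for a singular value decomposition (SVD). Both labels are assumed to occur.

\section{The structural properties behind two-sided sieving}\label{Sec:structure}

Let $\A W:=(y_i\langle X_i,W\rangle)_{i\in[n]}$, so that $\A^*\lambda=\sum_i\lambda_iy_iX_i$, and let $v(W,b):=e-\A W-by$. The conjugate of $g(W):=\frac12\|W\|_\F^2+\tau\|W\|_*$ is
\[
\phi(Z)=\tfrac12\min_{\Lambda\in\mathbb B}\|Z-\Lambda\|_\F^2=\tfrac12\|\nabla\phi(Z)\|_\F^2 .
\]
Here $\nabla\phi(Z)$ is obtained by replacing each $\sigma_j(Z)$ with $\max\{\sigma_j(Z)-\tau,0\}$, and $Z-\nabla\phi(Z)$ is the projection of $Z$ onto $\mathbb B$. The dual of (\ref{SMM}) is
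\begin{equation}\label{dual}
\min_{\lambda\in P}\ f(\lambda):=\phi(\A^*\lambda)-e^\top\lambda,\qquad P:=\{\lambda\in[0,C]^n\mid y^\top\lambda=0\}.\tag{D}
\end{equation}
Both problems have solutions and $\min F=-\min_P f$; see \cite[Section 2]{wu}, where $\lambda$ has the opposite sign. Let $\Omega$ be the solution set of (\ref{dual}), and let $G(\lambda):=f(\lambda)-\min_Pf$.

For $\lambda\in P$ and $v=v(W,b)$, expanding the definitions gives
\begin{equation}\label{gap}
\begin{aligned}
F(W,b)+f(\lambda)={}&\big[g(W)+\phi(\A^*\lambda)-\langle\A^*\lambda,W\rangle\big]\\
&+\sum_{i=1}^n\big[C\max\{v_i,0\}-\lambda_iv_i\big].
\end{aligned}
\end{equation}
All brackets are nonnegative. The first is at least $\frac12\|W-\nabla\phi(\A^*\lambda)\|_\F^2$, because $g$ is strongly convex. Let $(\oW,\ob)$ solve (\ref{SMM}) and put $\ov:=v(\oW,\ob)$. Then (\ref{gap}) yields
\begin{gather}
\|\nabla\phi(\A^*\lambda)-\oW\|_\F\le\sqrt{2G(\lambda)}\qquad\forall\,\lambda\in P,\label{primal}\\
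\ol_i=C\ \text{ if }\ov_i>0,\qquad \ol_i=0\ \text{ if }\ov_i<0\qquad\forall\,\ol\in\Omega.\label{slack}
\end{gather}

\subsection{Characterizing removable samples}

The function $F$ is not strongly convex in $b$, which was noted in \cite{wu} as an obstacle to safe screening. However, an optimal intercept is an order statistic.

Put $t_i(W):=y_i-\langle W,X_i\rangle$, so that $v_i(W,b)=y_i(t_i(W)-b)$, and let $n_+$ be the number of positive labels. The left and right derivatives of $F(W,\cdot)$ at $b$ are $C(|\{i\mid t_i<b\}|-n_+)$ and $C(|\{i\mid t_i\le b\}|-n_+)$. We may therefore fix $\ob$ to be the $n_+$th smallest of the numbers $t_i(\oW)$.

\begin{proposition}\label{Prop:sample}
Let $\I\subseteq[n]$ be such that $\ov_i\ne0$ for all $i\notin\I$, and put $j:=n_+-|\{i\notin\I\mid y_i\ov_i<0\}|$. Then $1\le j\le|\I|$. If $b_\I(W)$ denotes the $j$th smallest of the numbers $t_i(W)$, $i\in\I$, then
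\[
|b_\I(W)-\ob|\le R\|W-\oW\|_\F,\qquad\|v(W,b_\I(W))-\ov\|_\infty\le2R\|W-\oW\|_\F .
\]
\end{proposition}
\begin{proof}
We have $y_i\ov_i=t_i(\oW)-\ob$. Hence at most $j-1$ indices in $\I$ satisfy $t_i(\oW)<\ob$, and at least $j$ satisfy $t_i(\oW)\le\ob$. Thus $1\le j\le|\I|$ and $b_\I(\oW)=\ob$. Each $t_i$ is $R$-Lipschitz, and so is every order statistic of the $t_i$. \qed
\end{proof}

Computing $b_\I(W)$ requires only the samples in $\I$ and the signs of $\ov_i$ outside $\I$.

\subsection{Characterizing the removable part of a feature matrix}

\begin{definition}[Sieve]
A sieve is a pair of subspaces $\U\subseteq\R^p$ and $\V\subseteq\R^q$. It defines the orthogonal projectors
\[
\N Y:=(I-P_\U)Y(I-P_\V),\qquad\T Y:=Y-\N Y .
\]
The sieve covers $Z$ if $\U$ and $\V$ contain all left and right singular vectors of $Z$, respectively, whose singular values exceed $\tau/2$.
\end{definition}

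The range of $\T$ has dimension at most $q\dim\U+p\dim\V$. The next result shows that replacing a perturbation $Y$ by $\T Y$ costs only a shorter step.

\begin{proposition}\label{Prop:model}
Suppose that the sieve covers $Z$. Then $\|\N Z\|_2\le\tau/2$. Moreover, let $Y\in\R^{p\times q}$, $s\ge0$ and $\theta:=1/(1+s)$.
\begin{itemize}
\item[(a)] If $s\ge2\|\N Y\|_2/\tau$, then
\[
\phi(Z+\theta Y)\le(1-\theta)\phi(Z)+\theta\phi(Z+\T Y).
\]
\item[(b)] If $s\ge\min\{3,\,2\|Y\|_\F/\tau\}$, then
\[
\phi(Z+\theta\T Y)\le(1-\theta)\phi(Z)+\theta\phi(Z+Y).
\]
\end{itemize}
\end{proposition}
\begin{proof}
Write $Z=W+\Lambda$ with $W=\nabla\phi(Z)$. Split the SVD of $\Lambda$ as $\Lambda_1+\Lambda_2$, where $\Lambda_1$ collects the singular values above $\tau/2$. Then $\N W=\N\Lambda_1=0$, so $\N Z=\N\Lambda=\N\Lambda_2$ has spectral norm at most $\tau/2$.

If $N=\N N$, the row and column spaces of $\Lambda_2+N$ are orthogonal to those of $\Lambda_1$. Consequently
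\begin{equation}\label{room}
N=\N N,\ \ \|N\|_2\le\tau/2\quad\Longrightarrow\quad\Lambda+N\in\mathbb B\ \text{ and }\ \phi(Z+N)\le\phi(Z).
\end{equation}
Both (a) and (b) are trivial for $s=0$, so let $s>0$.

For (a), apply convexity and (\ref{room}) to
\[
Z+\theta Y=\theta(Z+\T Y)+(1-\theta)(Z+\N Y/s).
\]

For (b), write $Z+Y=W'+\Lambda'$ with $W'=\nabla\phi(Z+Y)$, and put $N:=\N(\Lambda-\Lambda')/s$. We have $\|\N(\Lambda-\Lambda')\|_2\le\tau/2+\tau$. We also have $\|\Lambda-\Lambda'\|_\F\le\|Y\|_\F$, since the projection onto $\mathbb B$ is nonexpansive. Thus $\|N\|_2\le\tau/2$. Using $\T W=W$, we obtain
\[
Z+\theta\T Y=\big[(1-\theta)W+\theta\T W'\big]+\big[(1-\theta)(\Lambda+N)+\theta\Lambda'\big].
\]
The second bracket lies in $\mathbb B$ by (\ref{room}). Hence
\[
\phi(Z+\theta\T Y)\le\tfrac12\|(1-\theta)W+\theta\T W'\|_\F^2\le\tfrac{1-\theta}2\|W\|_\F^2+\tfrac\theta2\|W'\|_\F^2,
\]
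which is the claim. \qed
\end{proof}

Part (b) holds with $\theta=1/4$ for every $Y$, so the projected problem always predicts at least a quarter of the possible decrease. By (a), the fraction of a predicted decrease that we can realize depends on $\|\N Y\|_2/\tau$, which may be very large. This leaves one question: {\bf can a small sieve control $\N Y$, whatever the magnitude of the samples?}

\subsection{Characterizing convex sets of nearly low-rank matrices}

Flanders \cite{flanders} showed that, in a linear space of matrices, the row and column spaces of an element of maximal rank form a sieve for which $\N$ vanishes on the whole space. We need a version for approximate rank that can be applied one matrix at a time. Define
\[
\Psi(E):=\prod_j\max\{1,\,2\sigma_j(E)/\tau\}.
\]
For two matrices $E$ and $E'$, put $\ell:=\rk(E)+1$ and
\begin{equation}\label{nodes}
E_j:=(1-\omega_j)E+\omega_jE',\qquad\omega_j:=\frac{1-\cos(j\pi/\ell)}2,\qquad j=0,\ldots,\ell .
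\end{equation}

\begin{proposition}\label{Prop:flanders}
If the sieve covers $E$ and $\Psi(E_j)\le2\Psi(E)$ for all $j$, then
\[
\|\N E'\|_2\le(8\ell^2+1)\,\tau/2 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{App:flanders}. \qed
\end{proof}

\section{A two-sided adaptive sieving method for the SMM model}\label{Sec:method}

To allow warm starts, we fix $\lambda^0\in P$ and $M>0$, and work in
\[
Q:=\{\lambda\in P\mid\|\lambda-\lambda^0\|_1\le M\},\qquad\text{assuming that }Q\cap\Omega\ne\emptyset .
\]
The \emph{cold start} $\lambda^0=0$, $M=nC$ gives $Q=P$ and always satisfies the assumption. Define
\[
\|h\|_Q:=\max\Big\{\frac{\|h\|_\infty}C,\frac{\|h\|_1}{2M}\Big\},\qquad\mathcal E:=\{\A^*h\mid\|h\|_Q\le1\},
\]
and put $\kappa:=1+2nCR/\tau$. Then $\|h\|_Q\le1$ on $Q-Q$, and $\|E\|_\F\le\kappa\tau/2$ on $\mathcal E$.

\begin{definition}[Threshold rank]
The threshold rank of $Q$ is the smallest positive integer $r$ such that $\rk(Z)\le r$ for all $Z\in\mathcal E\cup\A^*Q$.
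\end{definition}

For the cold start this is (\ref{rcold}), with the value $0$ replaced by $1$.

\begin{remark}\label{Rem:rank}
\begin{itemize}
\item[(a)] Let $\bar\tau:=\tau/(nC)$ be the weight of the nuclear norm relative to the average loss, and let $\Sigma:=\A^*\A/n$ be the empirical second moment operator. Since $\|\A^*h\|_\F^2\le n^2C^2\|\Sigma\|$ for $\|h\|_\infty\le C$, we have $r\le\max\{1,4\|\Sigma\|/\bar\tau^2\}$. So $r$ is bounded independently of $n$, $p$ and $q$ for normalized data and fixed $\bar\tau$.
\item[(b)] Adding $U_0A_i+B_iV_0^\top$ to each $X_i$, where $U_0$ and $V_0$ are fixed and have $r'$ columns in total, increases $r$ by at most $r'$. The matrices $A_i$ and $B_i$ may be arbitrarily large. The synthetic samples in \cite{wu} are small noise plus a term of this form with $r'=1$.
\end{itemize}
\end{remark}

\subsection{The reduced subproblem and the algorithm}

At round $k$ we have a point $\lambda^k\in Q$, the matrix $Z^k:=\A^*\lambda^k$, a bound $\Gamma_k$ on $G(\lambda^k)$, a set $\I$ of retained samples and a sieve. For each $i\notin\I$, the optimal multiplier $\widehat\lambda_i\in\{0,C\}$ is known. The multipliers outside $\I$ move towards these values together, so the admissible steps form the polytope
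\[
H_k:=\big\{h\in Q-\lambda^k\ \big|\ \exists\,a\in[0,1]:\ h_i=a(\widehat\lambda_i-\lambda_i^k)\ \ \forall\,i\notin\I\big\}.
\]
The predicted decrease and the merit of a step are
\[
D_k(h):=\phi(Z^k)-\phi(Z^k+\T\A^*h)+e^\top h,\qquad m_k(h):=\frac{D_k(h)}{1+K\|h\|_Q},
\]
where $K\ge4$ is a damping parameter. The reduced subproblem is
\begin{equation}\label{reduced}
D_k^*:=\max\{D_k(h)\mid h\in K^{-1}H_k\}.
\end{equation}
It has at most $|\I|+1$ variables. Apart from the fixed matrix $Z^k$, it involves the samples only through $\T X_i$. We use two inexactness rules for $h\in H_k$:
\begin{align*}
(A)\quad&m_k(h)\ge\max\{0,\ D_k^*/2-\Gamma_k/(4K)\},\\
(B)\quad&\max_{h'\in H_k}m_k(h')\le m_k(h)+m_k(h)^2 .
\end{align*}
Since $K\|h\|_Q\le1$ on $K^{-1}H_k\subseteq H_k$, rule $(A)$ holds for every feasible point of (\ref{reduced}) with
\begin{equation}\label{ruleA}
D_k(h)\ge\max\{0,\ D_k^*-\Gamma_k/(2K)\}.
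\end{equation}
A maximizer of $m_k$ over $H_k$ satisfies both rules. It can be found by a search over one scalar, the radius $\|h\|_Q$.

\begin{algorithm}[htbp]
\caption{A two-sided AS method}\label{alg}
\smallskip
{\bf Initialization:} Given are $\lambda^0$, $M$ and $\varepsilon\ge0$. Set $\I=[n]$, $E=0$, $K=4$ and $\Gamma_0=f(\lambda^0)+nC$. For $k=0,1,\ldots$, carry out the following steps.

\medskip
{\bf Step 1 (sieving the samples).} Compute $W^k=\nabla\phi(Z^k)$ and $b^k=b_\I(W^k)$. Remove from $\I$ every $i$ with $|v_i(W^k,b^k)|>2R\sqrt{2\Gamma_k}$. Record the sign of $v_i(W^k,b^k)$ as that of $\ov_i$, and set $\widehat\lambda_i=C$ if it is positive and $\widehat\lambda_i=0$ otherwise. If $\Gamma_k\le\varepsilon$, return $(W^k,b^k,\lambda^k)$.

\medskip
{\bf Step 2 (sieving the features).} Take the smallest sieve that covers $Z^k$ and $E$. Find $h\in H_k$ satisfying $(A)$.

\medskip
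{\bf Step 3 (serious step).} If $\|\N\A^*h\|_2\le K\|h\|_Q\,\tau/2$, set
\[
\lambda^{k+1}=\lambda^k+\frac h{1+K\|h\|_Q},\qquad\Gamma_{k+1}=\Big(1-\frac1{4K}\Big)\Gamma_k .
\]

{\bf Step 4 (null step).} Otherwise set $\lambda^{k+1}=\lambda^k$ and $\Gamma_{k+1}=\Gamma_k$, and form the matrices (\ref{nodes}) with $E'=\A^*h/\|h\|_Q$. If $\Psi(E_j)>2\Psi(E)$ for some $j$, replace $E$ by $E_j$. If there is no such $j$, double $K$.
\smallskip
\end{algorithm}

\begin{remark}
The reduced subproblem is again of SMM type. For $Q=P$ and $\I=[n]$, its dual is, up to a constant,
\[
\min_{W,b}\ g(W)-\langle Z^k,W\rangle+\frac1K\sum_{i=1}^n\max\{(C-\lambda_i^k)\widetilde v_i,\,-\lambda_i^k\widetilde v_i\},
\]
where $\widetilde v_i=1-y_i(\langle W,\T X_i\rangle+b)$. In contrast to active subspace selection \cite{hsieh}, the samples are projected while $W$ remains unrestricted.
\end{remark}

\subsection{Convergence of Algorithm \ref{alg}}

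\begin{theorem}\label{Thm:linear}
For arbitrary data and all $C,\tau>0$, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(i)] In every round, $\dim\U\le2r$, $\dim\V\le2r$ and $K\le16(r+1)^2$.
\item[(ii)] $G(\lambda^k)\le\Gamma_k$, $\|W^k-\oW\|_\F\le\sqrt{2\Gamma_k}$ and $|b^k-\ob|\le R\sqrt{2\Gamma_k}$.
\item[(iii)] After Step 1, $\{i\mid\ov_i=0\}\subseteq\I\subseteq\{i\mid|\ov_i|\le4R\sqrt{2\Gamma_k}\}$.
\item[(iv)] There are at most $r\log_2\kappa+2\log_2(2r+2)$ null steps. If $0<\varepsilon<\Gamma_0$, the algorithm stops after at most $\lceil64(r+1)^2\log(\Gamma_0/\varepsilon)\rceil$ serious steps.
\end{itemize}
\end{theorem}

More accurate subproblem solutions improve the asymptotic rate, again with no assumption on the data.

\begin{theorem}\label{Thm:super}
Let $\{\lambda^k\}$ be an infinite sequence generated by Algorithm~\ref{alg} under rules $(A)$ and $(B)$. There are $c>0$ and $\alpha\in(0,1]$, depending on the instance, such that
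\[
G(\lambda^{k+1})\le c\,G(\lambda^k)^{1+\alpha}\qquad\text{for all sufficiently large }k .
\]
In particular, $(W^k,b^k)$ converges R-superlinearly to $(\oW,\ob)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{App:conv}. They cover instances on which the quadratic growth condition of \cite{wu} fails. For example, let $C=\tau=1$, $y=(1,1,-1)$, $X_1=(1,1)$, $X_2=(1,-1)$ and $X_3=0$. The points $\lambda(t)=(\frac{1+t}2,\frac{1-t}2,1)$ are feasible for $|t|\le1$. Here $\Omega=\{\lambda(0)\}$, while $G(\lambda(t))=\frac12(\sqrt{1+t^2}-1)^2\le t^4/8$.

\section{Implementation of the two-sided sieving method}\label{Sec:impl}

It remains to solve (\ref{reduced}) to the accuracy (\ref{ruleA}). Let the columns of $U$ and $V$ be orthonormal bases of $\U$ and $\V$, and define
\[
\mathcal J(A_1,A_2):=UA_1+(I-UU^\top)A_2V^\top .
\]
Then $\mathcal J\mathcal J^*=\T$, and the domain of $\mathcal J$ can be identified with $\R^d$ for some $d\le2r(p+q)$. Put $H:=K^{-1}H_k$, $B:=\mathcal J^*\A^*\in\R^{d\times n}$ and $\psi(z):=\phi(Z^k+\mathcal Jz)$. Problem (\ref{reduced}) is equivalent to
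\begin{equation}\label{reduced2}
\min_{h\in H}\ \Phi(h):=\psi(Bh)-e^\top h .
\end{equation}
Forming $B$ takes $O(nrpq)$ operations.

\subsection{The computation of $\nabla\psi$}

Every matrix $Z=Z^k+\mathcal Jz$ satisfies $\|\N Z\|_2=\|\N Z^k\|_2\le\tau/2$. This lets us evaluate $\psi$ and $\nabla\psi$ without a full SVD.

\begin{proposition}\label{Prop:krylov}
Suppose that $\|\N Z\|_2\le\tau/2$ and $\dim\U,\dim\V\le2r$. For each integer $J\ge1$, one can compute in $O(J^2rpq)$ operations a matrix $\widetilde W$ with
\[
\|\widetilde W-\nabla\phi(Z)\|_\F^2\le2^{2-J}\|Z\|_2\|Z\|_* .
\]
\end{proposition}
\begin{proof}
Let $S(u,w):=(Zw,Z^\top u)$ on $\R^p\times\R^q$, and let $\Pi$ project onto $(\U\times\V)^\perp$. Then $\|\Pi S\Pi\|_2\le\tau/2$. The Krylov space $\mathcal K:=\sum_{j=0}^JS^j(\U\times\V)$ is a product $\U'\times\V'$ of dimension at most $4r(J+1)$.

If $Sx=\sigma x$ with $\sigma>\tau$, then iterating the identity $\Pi x=\sigma^{-1}\Pi Sx$ gives
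\[
x=\sum_{j=0}^J(\sigma^{-1}\Pi S)^j(I-\Pi)x+(\sigma^{-1}\Pi S\Pi)^Jx .
\]
The sum lies in $\mathcal K$, so $x$ is within distance $2^{-J}\|x\|$ of $\mathcal K$.

Put $W:=\nabla\phi(Z)$ and $\mathcal PY:=P_{\U'}YP_{\V'}$. Applying the last estimate to each singular pair of $W$ gives $\|W-\mathcal PW\|_*\le2^{1-J}\|W\|_*$. The matrix $\widetilde W:=\nabla\phi(\mathcal PZ)$ minimizes $g-\langle Z,\cdot\rangle$ over the range of $\mathcal P$, and $W$ minimizes this strongly convex function globally. Since $g(\mathcal PW)\le g(W)$,
\[
\tfrac12\|\widetilde W-W\|_\F^2\le g(\mathcal PW)-g(W)+\langle Z,W-\mathcal PW\rangle\le2^{1-J}\|Z\|_2\|Z\|_* .
\]
As $r\le\min\{p,q\}$, orthonormal bases of $\U'$ and $\V'$ and the SVD of the compressed matrix can be computed within the stated cost. \qed
\end{proof}

\subsection{Solving the subproblem (\ref{reduced2})}

Problem (\ref{reduced2}) may have $n$ variables, but its nonlinear part lives in $\R^d$. We run a cutting plane method in dimension $2d$ and recover $h$ from the points that it generates. This recovery is in the spirit of accuracy certificates \cite{nor}.

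\begin{proposition}\label{Prop:reduced}
If $\Gamma_k>\varepsilon>0$, a point $h\in H$ satisfying (\ref{ruleA}) can be found in an expected number of $\tO\big(r^2(n+r(p+q))(p+q)^2\big)$ operations.
\end{proposition}
\begin{proof}
See Appendix~\ref{App:reduced}. \qed
\end{proof}

\begin{theorem}\label{Thm:time}
For arbitrary data and all $C,\tau,\varepsilon>0$, Algorithm~\ref{alg} returns $(W,b,\lambda)$ with
\[
G(\lambda)\le\varepsilon,\qquad\|W-\oW\|_\F\le\sqrt{2\varepsilon},\qquad|b-\ob|\le R\sqrt{2\varepsilon}
\]
in an expected number of
\[
\tO\big(r^4\,(n+r(p+q))\,(p+q)^2\big)
\]
operations.

Moreover, consider the cold start, and let $\gamma:=\min(\{1\}\cup\{|\ov_i|\mid\ov_i\ne0\})$. After $O(r^2\log(2+\kappa+nCR^2/\gamma^2))$ rounds, only the $s$ samples with $\ov_i=0$ are accessed. Each later round costs $\tO(r^2(s+r(p+q))(p+q)^2)$ operations, plus $O(n)$ to update $\lambda^k$.
\end{theorem}
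\begin{proof}
Apart from the subproblem, a round needs $O(npq)$ operations and $O(r)$ SVDs and matrix products, which is within the bound of Proposition~\ref{Prop:reduced}. Since $\Gamma_0\le nC+\frac12(nCR)^2$, Theorem~\ref{Thm:linear} gives $\tO(r^2)$ rounds. This proves the first claim.

For the cold start, $\Gamma_0=nC$, the $\ell_1$ constraint in $Q$ is redundant, and $\|h\|_Q=\|h\|_\infty/C$. Put $u_i:=\widehat\lambda_i-\lambda_i^k$ for $i\notin\I$. The removed samples enter a round only through the integer $j$ of Proposition~\ref{Prop:sample} and the aggregates
\[
\sum_{i\notin\I}u_iy_iX_i,\qquad\sum_{i\notin\I}u_i,\qquad\sum_{i\notin\I}u_iy_i,\qquad\max_{i\notin\I}|u_i| .
\]
A serious step multiplies these by a common factor, and $Z^k$ is updated from $\A^*h$. Hence $n$ can be replaced by $|\I|+1$ in the cost of a round. By Theorem~\ref{Thm:linear}(iii), $\I=\{i\mid\ov_i=0\}$ as soon as $32R^2\Gamma_k<\gamma^2$, and Theorem~\ref{Thm:linear}(iv) bounds the number of rounds until then. \qed
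\end{proof}

The $s$ remaining samples are those on the decision boundaries. By (\ref{slack}), they include all active support matrices. The Lipschitz constant of $F$ near $(\oW,\ob)$ is polynomially bounded, so the same operation count also gives $F(W,b)\le\min F+\varepsilon$.

\begin{remark}\label{Rem:limit}
The threshold rank can exceed ${\rm rank}(\oW)$, and replacing it by ${\rm rank}(\oW)+1$ in Theorem~\ref{Thm:time} would have strong consequences. Let $C=1$, let $X_n$ be the only negative sample, and suppose that it lies in the convex hull of the others. Then $\min_Pf=-2$ and $\oW=0$. A point with $G(\lambda)\le\varepsilon$ satisfies
\[
\sum_{i<n}\lambda_i\ge1-\varepsilon/2,\qquad\Big\|\sum_{i<n}\lambda_i(X_i-X_n)\Big\|_2\le\tau+\sqrt{2\varepsilon}.
\]
Taking $\tau=\varepsilon$, we could then write any point of a polytope in $\R^{pq}$ as a convex combination of its vertices, to high accuracy and in nearly linear time. We know of no such algorithm for this general linear feasibility problem.
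\end{remark}

\section{A path strategy for noisy data}\label{Sec:path}

For noisy data, the usual choice of parameters is $\tau/C\asymp\sqrt{n(p+q)}$, which yields an estimation error of order $\sqrt{r_0(p+q)/n}$ for a signal of rank $r_0$; compare \cite{alquier}. At this level, the bound in Remark~\ref{Rem:rank}(a) grows like $n/(p+q)$. We now show that warm starts along the solution path remove this growth.

Let the labels be independent and uniform on $\{-1,+1\}$, and let
\begin{equation}\label{mixture}
X_i=y_i\Theta+\Xi_i,\qquad\Theta\ne0,\qquad{\rm rank}(\Theta)\le r_0 .
\end{equation}
All entries of the matrices $\Xi_i$ are independent standard Gaussian variables, independent of the labels. If only one label occurs, then $P=\{0\}$ and there is nothing to compute.

\begin{algorithm}[htbp]
\caption{A path strategy}\label{algpath}
\smallskip
{\bf Initialization:} Given are $C$, $\tau$, $M$ and $\varepsilon>0$. Let $J$ be the smallest nonnegative integer with $2^{-J}nC\le\tau$. Put $C_j=2^{j-J}C$ and $\lambda^{(-1)}=0$.

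\medskip
{\bf Stage $j=0,\ldots,J$.} Run Algorithm~\ref{alg} with parameters $(C_j,\tau)$, initial point $2\lambda^{(j-1)}$, radius $M$ and tolerance $\min\{\varepsilon,\tau^2/(nC)\}$. Let $\lambda^{(j)}$ be its dual output.
\smallskip
\end{algorithm}

\begin{theorem}\label{Thm:gauss}
There are constants $c_1$ and $c$, depending only on $\|\Theta\|_\F$, with the following property. Let the data follow (\ref{mixture}), let $\tau\ge1$ and $C>0$, and take $M=3c_1\sqrt{r_0}\,\tau$. With probability at least
\[
1-c\,C\sqrt{n(p+q)}/\tau,
\]
every stage of Algorithm~\ref{algpath} satisfies $\Omega\subseteq Q$ and has threshold rank at most $c\,r_0\log(2n)$. On this event, the algorithm solves (\ref{SMM}) at all grid points, to the accuracy of Theorem~\ref{Thm:time}, in $\tO(r_0^2)$ rounds and an expected number of
\[
\tO\big(r_0^4\,(n+r_0(p+q))\,(p+q)^2\big)
\]
operations. The implied constants depend on $\|\Theta\|_\F$.
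\end{theorem}

The proof is in Appendix~\ref{App:gauss}. Thus, once $\tau/C$ is a sufficiently large constant multiple of $\sqrt{n(p+q)}$, the running time is governed by the rank of the signal with probability $0.99$, however large $n$ is.

\section{Conclusion}

We have shown that the samples and the feature matrices of the SMM can be sieved simultaneously, with a linear rate that depends only on a rank parameter. For nearly square matrices and small threshold rank, this gives high accuracy in nearly linear time. The same holds for Gaussian classes with a low-rank mean, down to the noise level of the regularization.

These results are theoretical. The cutting plane solver was chosen for its worst-case bound, and a practical implementation would more likely apply the ALM of \cite{wu} to the reduced subproblems. It remains open whether $O(r^2)$ is the right dependence of the number of rounds on $r$, and whether the term $n(p+q)^2$ can be replaced by $npq$ for very unequal $p$ and $q$.

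\appendix
\bigskip
\noindent{\bf\LARGE Appendices}

\section{Proof of Proposition \ref{Prop:flanders}}\label{App:flanders}
\begin{proof}
We use the inequality of Duffin and Schaeffer \cite{duffin}, rescaled to $[0,1]$: every real polynomial $\vartheta$ of degree at most $\ell$ satisfies
\begin{equation}\label{DS}
|\vartheta'(0)|\le2\ell^2\max_{0\le j\le\ell}|\vartheta(\omega_j)|.\tag{A.1}
\end{equation}

By scaling, assume that $\tau=2$, and assume also that $\N E'\ne0$. Choose unit vectors $u\perp\U$ and $w\perp\V$ with $u^\top E'w=\|\N E'\|_2$. Let $U_1S_1V_1^\top$ be the part of the SVD of $E$ with singular values above $1$. Then $S_1$ has order $\ell-1$ and $\det S_1=\Psi(E)$, where an empty determinant equals $1$.

Since the sieve covers $E$, the matrices $[U_1\ u]$ and $[V_1\ w]$ have orthonormal columns, and
\[
[U_1\ u]^\top E\,[V_1\ w]=\begin{bmatrix}S_1&0\\0&\beta\end{bmatrix},\qquad\beta:=u^\top Ew,\qquad|\beta|\le1 .
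\]
Put $E(\omega):=(1-\omega)E+\omega E'$ and
\[
\vartheta(\omega):=\det\begin{bmatrix}U_1^\top E(\omega)V_1&\ U_1^\top E(\omega)w\\ u^\top E(\omega)V_1&\ u^\top E(\omega)w-\beta\end{bmatrix}.
\]
This polynomial has degree at most $\ell$. The last row and column vanish at $\omega=0$, so
\[
\vartheta'(0)=\Psi(E)\,(u^\top E'w-\beta).
\]
By linearity of the determinant in the last column,
\[
\vartheta(\omega)=\det\big([U_1\ u]^\top E(\omega)[V_1\ w]\big)-\beta\det\big(U_1^\top E(\omega)V_1\big).
\]
Compression by orthonormal columns does not increase singular values. So both determinants are at most $\Psi(E(\omega))$ in absolute value, and $|\vartheta(\omega_j)|\le2\Psi(E_j)\le4\Psi(E)$. Now (\ref{DS}) gives $|u^\top E'w-\beta|\le8\ell^2$, and hence $\|\N E'\|_2\le8\ell^2+1$. \qed
\end{proof}

\section{Proofs of Theorems \ref{Thm:linear} and \ref{Thm:super}}\label{App:conv}

Write $G_k:=G(\lambda^k)$.

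\begin{proof}[Theorem \ref{Thm:linear}]
By convexity, $\lambda^k\in Q$ and $E\in\mathcal E$ throughout. Hence $\rk(Z^k)\le r$ and $\rk(E)\le r$, which gives the dimension bounds in (i).

In a null step, $h\ne0$ and $\|\N E'\|_2>K\tau/2$. If $K$ is doubled, Proposition~\ref{Prop:flanders} shows that its old value, an integer, was less than $8(r+1)^2+1$. Thus $K\le16(r+1)^2$ always, and $K$ is doubled at most $2\log_2(2r+2)$ times. Every other null step more than doubles $\Psi(E)$. Since $1\le\Psi\le\kappa^r$ on $\mathcal E$, there are at most $r\log_2\kappa$ such steps. This proves (i) and the first part of (iv).

We next show by induction that $G_k\le\Gamma_k$ and that all recorded signs are correct. The claim holds initially because $f\ge-nC$ on $P$. Suppose that it holds at the beginning of round $k$. Then (\ref{primal}) and Proposition~\ref{Prop:sample} give (ii) and
\[
\|v(W^k,b^k)-\ov\|_\infty\le2R\sqrt{2\Gamma_k}.
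\]
So the signs recorded in Step 1 are correct, and (iii) holds.

Take any $\ol\in\Omega\cap Q$ and put $\overline h:=\ol-\lambda^k$. By (\ref{slack}), $\overline h\in H_k$, with $a=1$. Proposition~\ref{Prop:model}(b) with $Y=\A^*\overline h$ gives
\begin{equation}\label{predict}
D_k\Big(\frac{\overline h}{1+s}\Big)\ge\frac{G_k}{1+s}\qquad\text{whenever }s\ge\min\{3,\ \kappa\|\overline h\|_Q\}.\tag{B.1}
\end{equation}
The choice $s=K-1\ge3$ shows that $D_k^*\ge G_k/K$.

In a serious step, Proposition~\ref{Prop:model}(a) applies with $Y=\A^*h$ and $s=K\|h\|_Q$. It gives
\begin{equation}\label{decrease}
G_{k+1}\le G_k-m_k(h).\tag{B.2}
\end{equation}
Together with rule $(A)$, this yields
\[
G_{k+1}\le\Big(1-\frac1{2K}\Big)G_k+\frac{\Gamma_k}{4K}\le\Big(1-\frac1{4K}\Big)\Gamma_k=\Gamma_{k+1}.
\]
A null step changes neither $G_k$ nor $\Gamma_k$, so the induction is complete. The second part of (iv) follows from $4K\le64(r+1)^2$. \qed
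\end{proof}

\begin{proof}[Theorem \ref{Thm:super}]
All but finitely many steps are serious. Consider one of them, and choose $\ol\in\Omega\cap Q$ to minimize $\rho_k:=\|\ol-\lambda^k\|_Q$. Taking $s=\kappa\rho_k$ in (\ref{predict}), we obtain
\[
\max_{H_k}m_k\ge m_k\Big(\frac{\overline h}{1+s}\Big)\ge\frac{G_k}{1+(\kappa+K)\rho_k}.
\]
By $(A)$ and (\ref{decrease}), $0\le m_k(h)\le G_k$. Rule $(B)$ and (\ref{decrease}) therefore give
\[
G_{k+1}\le G_k-\max_{H_k}m_k+G_k^2\le(\kappa+K)\rho_kG_k+G_k^2 .
\]
The function $G$ and the distance to $\Omega\cap Q$ are continuous semialgebraic functions on the polytope $Q$, and they have the same zeros. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{bcr} provides $c'>0$ and $\alpha\in(0,1]$ with $\rho_k\le c'G_k^\alpha$. Since $K$ is bounded and $G_k\to0$, the first claim follows. The second follows from (\ref{primal}) and Proposition~\ref{Prop:sample}. \qed
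\end{proof}

\section{Proof of Proposition \ref{Prop:reduced}}\label{App:reduced}

We use two published results.
\begin{itemize}
\item[(LP)] A linear program with $n$ bounded variables and a fixed number of further constraints can be solved in $O(n)$ operations \cite{megiddo}.
\item[(CP)] Let $0<\rho<L$. Suppose that an oracle, given a point of $[-L,L]^N$, either stops the process or returns a halfspace whose interior does not contain that point. There is a cutting plane method which, unless it is stopped, ends with a certificate that the intersection of the box and the returned halfspaces contains no ball of radius $\rho$. Up to factors polynomial in $\log(NL/\rho)$, it uses $N$ oracle calls and $N^3$ further operations in expectation \cite[Theorem 31]{lsw}; see also \cite[Theorem 1.1]{jlsw}.
\end{itemize}

\begin{proof}
In the variables $(h_\I,a)$, the set $H_k$ is described by bounds, one linear equation and one separable convex piecewise linear inequality. Splitting each variable at its breakpoints gives $O(n)$ bounded variables and two constraints. By (LP), a linear function can be minimized over $H$ in $\tO(n)$ operations. This settles the case $d=0$, so let $d\ge1$, and put $\delta:=\varepsilon/(6K)$.

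\medskip\noindent{\bf Collecting points of $H$.}
Apply (CP) in $[-L,L]^{2d}$ with $L:=2nCR+1$. At a query $\zeta_j=(z_j,w_j)$, compute
\[
h^j\in\mathop{\rm argmin}_{h\in H}\{\langle w_j,Bh\rangle-e^\top h\},\qquad\xi_j:=(\nabla\psi(z_j)-w_j,\ z_j-Bh^j).
\]
The gradient is evaluated by Proposition~\ref{Prop:krylov}, so that we obtain $\widetilde\xi_j$ with $\|\widetilde\xi_j-\xi_j\|\le\delta/(4L\sqrt{2d})$. Stop if $\widetilde\xi_j=0$, and otherwise return the halfspace $\{\zeta\mid\langle\widetilde\xi_j,\zeta-\zeta_j\rangle\le0\}$.

When the process has ended, let $h^*$ minimize $\Phi$ over $H$, and let $h'$ minimize $\Phi$ over the convex hull of the points $h^j$. Put $w':=\nabla\psi(Bh')$ and $\zeta^*:=(Bh^*,w')$. For every $j$,
\begin{align*}
\langle\nabla\psi(z_j),Bh^*-z_j\rangle&\le\psi(Bh^*)-\psi(z_j),&\langle w_j,Bh^j-Bh^*\rangle&\le e^\top(h^j-h^*),\\
\langle w',z_j-Bh'\rangle&\le\psi(z_j)-\psi(Bh'),&\langle w',Bh'-Bh^j\rangle&\le e^\top(h'-h^j).
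\end{align*}
The inequalities on the left hold by convexity, and those on the right by the optimality of $h^j$ and $h'$. Their sum is
\[
\langle\xi_j,\zeta^*-\zeta_j\rangle\le\Phi(h^*)-\Phi(h').
\]

Since $\|Bh^*\|\le nCR$ and $\|w'\|\le2nCR$, the unit ball around $\zeta^*$ lies in the box. Suppose that $\Phi(h')>\Phi(h^*)+\delta$. Then $\langle\widetilde\xi_j,\zeta^*-\zeta_j\rangle<-\delta/2$ for all $j$. Hence the process was not stopped, and the ball around $\zeta^*$ of radius $\min\{1,\delta/(2\max_j\|\widetilde\xi_j\|)\}$ survives all cuts. The norms $\|\widetilde\xi_j\|$ have an a priori polynomial bound, so an inverse polynomial choice of $\rho$ contradicts (CP). Thus $\Phi(h')\le\Phi(h^*)+\delta$, and the number of points collected is $N=\tO(d)$.

\medskip\noindent{\bf Combining the points.}
Since $0\in H$, we may minimize $\Phi(\sum_j\alpha_jh^j)$ over the simplex $\{\alpha\in\R^N\mid\alpha\ge0,\ e^\top\alpha\le1\}$. Apply (CP) again. At an infeasible query, cut with a violated facet. At a feasible query, cut with a gradient computed to accuracy $\delta/4$, and stop if this vector is zero.

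If every feasible query had a value more than $\delta$ above the minimum, the process would not be stopped, and all points of the simplex within $\delta/2$ of the minimum value would survive. These points contain a ball of inverse polynomial radius, as one sees by shrinking the simplex towards a minimizer. Therefore some feasible query is $\delta$-optimal.

Evaluating all feasible queries to accuracy $\delta/2$ and choosing the best gives $h\in H$ with $\Phi(h)\le\Phi(h^*)+3\delta$. Finally, compute $D_k(h)$ by one SVD, and replace $h$ by $0$ if it is negative. Since $3\delta\le\Gamma_k/(2K)$, the result satisfies (\ref{ruleA}).

There are $\tO(d)$ oracle calls, each costing $\tO(nd+d^2+rpq)$. Including the formation of $B$ and the work of (CP), the total is
\[
\tO\big(nrpq+nd^2+d^3+drpq+pq\min\{p,q\}\big).
\]
The claim follows from $d\le2r(p+q)$. \qed
\end{proof}

\section{Proof of Theorem \ref{Thm:gauss}}\label{App:gauss}

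Put $\mu:=\|\Theta\|_\F$. All constants below depend only on $\mu$, and $c$ may change from line to line. Step 2 uses a standard localization argument for Lipschitz losses; compare \cite{alquier}.

\begin{proof}
{\bf Step 1: the population problem.} Let $L(W,b):=\mathbb E\max\{v_1(W,b),0\}$. With $s:=\langle W,\Theta\rangle/\mu$ and $u:=\|W-s\Theta/\mu\|_\F$, we have
\[
L(W,b)=l(s,u,b):=\mathbb E\max\{1-s(\mu+\zeta_1)-u\zeta_2-by_1,\,0\},
\]
where $\zeta_1$ and $\zeta_2$ are standard Gaussian variables, independent of each other and of $y_1$.

The function $l$ is convex on $\R^3$ and even in each of $u$ and $b$. It is coercive, since $s(\mu+\zeta_1)+u\zeta_2+by_1$ is negative with positive probability whenever $(s,u,b)\ne0$. Also $\partial_sl(0)=-\mu<0$. Hence $l$ has a minimizer $(a,0,0)$ with $a>0$. Near this point $l$ is smooth, and its Hessian there is
\[
a^{-1}\varphi(a^{-1}-\mu)\,{\rm Diag}(a^{-2},1,1),
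\]
where $\varphi$ is the standard Gaussian density. Put $W_\circ:=a\Theta/\mu$. By convexity, there is $c_0>0$ such that
\begin{equation}\label{growth}
L(W_\circ+\Delta,b)-L(W_\circ,0)\ge c_0\min\{\rho^2,\rho\},\qquad\rho:=(\|\Delta\|_\F^2+b^2)^{1/2}.\tag{D.1}
\end{equation}

Let $v^\circ:=v(W_\circ,0)$, and let $\chi\in\{0,1\}^n$ indicate the indices with $v_i^\circ>0$. The vector $\chi$ does not depend on $C$. In Steps 2 and 3 we fix one value of $C$ and write
\[
\bar\tau:=\frac\tau{nC},\qquad t:=\sqrt{r_0}\,\bar\tau,\qquad\eta:=\frac{C\sqrt{n(p+q)}}\tau .
\]
We may assume that $\eta\le1/12$, since otherwise the theorem is vacuous for $c\ge12$.

\medskip\noindent{\bf Step 2: locating the dual solutions.} We claim that there is $c_1\ge1$ such that, with probability at least $1-c\eta$,
\begin{equation}\label{locate}
\lambda\in P,\ \ G(\lambda)\le\tau\bar\tau\quad\Longrightarrow\quad\|\lambda-C\chi\|_1\le M_0:=c_1\sqrt{r_0}\,\tau .\tag{D.2}
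\end{equation}
Note that $M_0=c_1nCt$. If $(4+a)t>c_0$, the claim follows from $\|\lambda-C\chi\|_1\le nC$ for any $c_1\ge(4+a)/c_0$. So assume that $(4+a)t\le c_0$, and put
\[
\beta:=\frac{(4+a)^2t^2}{4c_0},\qquad\nu(\Delta,b):=\|\Delta\|_*+|b| .
\]

Let $\T_\circ$ be the projector of the sieve formed by the column and row spaces of $\Theta$. Since $\T_\circ\Delta$ has rank at most $2r_0$,
\[
\|W_\circ+\Delta\|_*-\|W_\circ\|_*\ge\|\Delta\|_*-2\|\T_\circ\Delta\|_*\ge\nu-4\sqrt{r_0}\,\rho .
\]
Moreover, $\frac12\|W_\circ+\Delta\|_\F^2-\frac12\|W_\circ\|_\F^2\ge-a\rho\ge-a\,nCt\rho$, because $nCt\ge\tau\ge1$. Let $L_n$ be the average hinge loss, and put
\[
\mathcal R(\Delta,b):=(L_n-L)(W_\circ+\Delta,b)-(L_n-L)(W_\circ,0).
\]
Combining these estimates with (\ref{growth}) gives
\begin{equation}\label{lower}
\begin{aligned}
\frac{F(W_\circ+\Delta,b)-F(W_\circ,0)}{nC}&\ge c_0\min\{\rho^2,\rho\}-(4+a)t\rho+\bar\tau\nu+\mathcal R\\
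&\ge-\beta+\bar\tau\nu+\mathcal R .
\end{aligned}\tag{D.3}
\end{equation}

Let $\nu_0:=4\beta/\bar\tau$, and let $\epsilon_i$ be independent random signs. We use symmetrization, the contraction inequality \cite[Theorem 4.12]{lt}, and the bound $\mathbb E\|\Xi_1\|_2\le\sqrt p+\sqrt q$. They give
\begin{align*}
\mathbb E\sup_{\nu\le\nu_0}|\mathcal R|&\le\frac{4\nu_0}n\,\mathbb E\max\Big\{\Big\|\sum_i\epsilon_iy_iX_i\Big\|_2,\ \Big|\sum_i\epsilon_iy_i\Big|\Big\}\\
&\le\frac{4\nu_0}{\sqrt n}\,(\mu+\sqrt p+\sqrt q+1)\le c\beta\eta .
\end{align*}
By Markov's inequality, the supremum is at most $2\beta$ with probability at least $1-c\eta$. On this event, the right side of (\ref{lower}) is positive for $\nu=\nu_0$ and at least $-3\beta$ for $\nu\le\nu_0$. By convexity,
\[
F(W_\circ,0)-\min F\le3nC\beta .
\]
For $\lambda$ as in (\ref{locate}), identity (\ref{gap}) at $(W_\circ,0)$ now gives
\[
\sum_i|v_i^\circ|\,|\lambda_i-C\chi_i|\le F(W_\circ,0)-\min F+G(\lambda)\le c\,nCt^2 .
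\]
So the indices with $|v_i^\circ|>t$ contribute at most $c\,nCt$ to $\|\lambda-C\chi\|_1$.

The $v_i^\circ$ are independent Gaussian variables of variance $a^2$, so $\Pr(|v_i^\circ|\le t)\le t/a$. By Chebyshev's inequality, at most $2nt/a$ indices satisfy $|v_i^\circ|\le t$, except with probability $a/(nt)\le a\eta$. These indices contribute at most $2nCt/a$. This proves (\ref{locate}).

\medskip\noindent{\bf Step 3: the rank near $C\chi$.} Let $S:=\{h\mid\|h\|_\infty\le C,\ \|h\|_1\le6M_0\}$. We claim that, with probability at least $1-c\eta$,
\begin{equation}\label{rankbound}
\max\{\rk(\A^*h),\ \rk(\A^*(C\chi+h))\}\le c\,r_0\log(2n)\qquad\forall\,h\in S.\tag{D.4}
\end{equation}

The vector $\chi$ depends only on the components of the matrices $y_i\Xi_i$ along $\Theta$. Resampling these components independently, we can write $y_iX_i=\alpha_i\Theta+\Xi_i'$, where the $\alpha_i$ are scalars and the $\Xi_i'$ are independent standard Gaussian matrices, independent of $\chi$. Then
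\[
\mathbb E\Big\|\sum_iC\chi_i\Xi_i'\Big\|_2\le C\sqrt n\,(\sqrt p+\sqrt q)\le\sqrt2\,\eta\tau .
\]
So this norm is at most $\tau/4$, except with probability $6\eta$.

For an integer $k\ge1$, put $T_k:=\{W\mid\|W\|_\F\le1,\ {\rm rank}(W)\le k\}$ and
\[
Y_k:=\sup_{h\in S,\ W\in T_k}\ \sum_ih_i\langle\Xi_i',W\rangle .
\]
The Chevet--Gordon inequality \cite[Theorem 3.20]{lt} states that
\[
\mathbb EY_k\le w(S)\,{\rm rad}(T_k)+w(T_k)\,{\rm rad}(S),
\]
where $w$ is the Gaussian width and ${\rm rad}$ is the Euclidean radius. Here
\[
w(S)\le6M_0\sqrt{2\log(2n)},\quad w(T_k)\le\sqrt k(\sqrt p+\sqrt q),\quad{\rm rad}(S)\le C\sqrt n,
\]
and ${\rm rad}(T_k)=1$. The Gaussian Poincar\'e inequality gives ${\rm Var}(Y_k)\le nC^2\le\eta^2\tau^2$. Therefore $Y_k\le\mathbb EY_k+\tau$, except with probability $\eta^2$. In that case, for all $h\in S$,
\[
\sigma_k\Big(\sum_ih_i\Xi_i'\Big)\le\frac{Y_k}{\sqrt k}\le\Big(\frac{6c_1\sqrt{2r_0\log(2n)}+1}{\sqrt k}+\sqrt2\,\eta\Big)\tau .
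\]
The right side is at most $\tau/4$ for $k:=\lceil64(6c_1\sqrt{2r_0\log(2n)}+1)^2\rceil$. By Weyl's inequality, both matrices in (\ref{rankbound}) satisfy $\sigma_{k+r_0}\le\tau/2$. This proves (\ref{rankbound}).

\medskip\noindent{\bf Step 4: the path.} Now let $C$ be the final parameter. The values of $\eta$ at $C_0,\ldots,C_J$ form a geometric sequence. So (\ref{locate}) and (\ref{rankbound}) hold at all grid points with the probability stated in the theorem.

On this event, we show by induction that the initial point of stage $j$ satisfies
\begin{equation}\label{start}
\|2\lambda^{(j-1)}-C_j\chi\|_1\le2M_0 .\tag{D.5}
\end{equation}
This point is feasible because $C_j=2C_{j-1}$. For $j=0$, (\ref{start}) follows from $nC_0\le\tau\le M_0$.

Suppose that (\ref{start}) holds at stage $j$. Since $M=3M_0$, (\ref{locate}) gives $\Omega\subseteq Q$. The unit ball of $\|\cdot\|_Q$ is $S$. Every $\lambda\in Q$ has $\|\lambda-C_j\chi\|_1\le5M_0$, so $Q\subseteq C_j\chi+S$. By (\ref{rankbound}), the threshold rank of the stage is at most $c\,r_0\log(2n)$.

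Theorem~\ref{Thm:linear} then gives $G(\lambda^{(j)})\le\tau^2/(nC)\le\tau^2/(nC_j)$. By (\ref{locate}), $\|\lambda^{(j)}-C_j\chi\|_1\le M_0$, and doubling gives (\ref{start}) for stage $j+1$.

Finally, $nC/\tau\le\sqrt n$, so there are $O(\log(2n))$ stages. Theorems~\ref{Thm:linear} and \ref{Thm:time} bound the rounds and operations in each of them. \qed
\end{proof}

\end{document}
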